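# Testing Uniformity over Trees with a Confused Collector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniformity testing when the samples are labeled by a confused collector. The $n$ classes are the vertices of a known graph, each edge is deleted with probability $\eta$, and all classes in a component receive the same arbitrary label from that component. Taxonomies are a motivating example for this model, but the known tests, which use about $\sqrt n$ samples, cover only paths and cycles. We show that these guarantees do not extend to trees. For every $\eta\in(0,1)$ and $\gamma>0$ there is a constant distance $\epsilon$ at which some bounded-degree trees require $n^{1-\gamma}$ samples. This is nearly tight, since $O(n/\log n)$ samples suffice on every tree. We then show that label queries remove the obstruction. With queries, $O(\sqrt n/(\eta\epsilon^2))$ samples suffice on every tree, and we prove a matching lower bound on the path.

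## 1 Introduction

This paper is about testing a hypothesis on a distribution whose samples have been systematically mislabeled. When labels come from a trained classifier or an inexpert annotator, related classes may be merged in every sample, and the analyst does not know which ones. Species, diagnoses and document topics are organized in trees, so the natural confusions are between neighbors in a tree. We ask how many samples are then needed to test whether the classes are equally likely.

### 1.1 Contributions

Our main result is that no bound of the form $f(\eta,\epsilon)\,n^{1-\gamma}$ with $\gamma>0$ holds for all trees when the test sees only the samples (Section 2). The proof constructs a tree on which the collector can disguise a small change in any low-degree statistic except the symmetric ones. It then finds non-uniform distributions that preserve all the symmetric ones. We complement this with a test that uses $O(n/\log n)$ samples on every tree, for fixed $\eta$ and $\epsilon$ (Section 3).

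Next we let the test ask the collector for the labels of chosen vertices. We give a multiscale test that attains, on every tree, the sample size previously known for the path, with no logarithmic loss and no dependence on degree or depth (Section 4). Finally, we show that this sample size is optimal on the path, which determines the minimax rate over trees up to a universal constant (Section 5).

### 1.2 Problem Setup

We use the model of Ferreira Pinto and Harms (2023, 2024). A tree $T=(V,E)$ with $|V|=n$ and a *resolution* $\eta$ are known, and we write $\theta=1-\eta$. A random forest $F$ is formed by deleting each edge independently with probability $\eta$. Its components are called *clusters*.

A *rule* assigns, for each possible $F$, a representative $r(C)\in C$ to every cluster $C$. The *label* of a vertex is the representative of its cluster. The forest is drawn once, and neither the forest nor the rule is shown to the test.

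The test receives the labels of $m$ independent draws from an unknown distribution $p$ on $V$. With $u$ the uniform distribution, it must decide between

$$H_0:\ p=u \qquad\text{and}\qquad H_1:\ d_{TV}(p,u)\ge\epsilon .$$

A test is *valid* if it is correct with probability at least $2/3$ for every such $p$ and every rule. The probability is over $F$, the samples and the test's own randomness. A test *with queries* may also ask for the label of any vertex.

We call $\omega_v=np_v$ the *weight* of $v$ and write $\omega(C)=\sum_{v\in C}\omega_v$. The standard basis vector at $v$ is $e_v$.

### 1.3 Related Work

With correct labels, uniformity testing takes $\Theta(\sqrt n/\epsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2017). The closest work to ours is that of Ferreira Pinto and Harms (2023, 2024). They define the model on a general graph and give a taxonomic tree as an example. For the path and the cycle, with $\eta$ not too small, they prove two upper bounds:

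- $\tilde O(\sqrt n/(\eta^{3/2}\epsilon^2))$ samples with no queries;
- $O(\sqrt n/(\eta\epsilon^2))$ samples with $O(\eta n\log n)$ queries.

We know of no earlier guarantee in total variation for general trees, and of no lower bound matching the second rate.

Moment matching is the standard route to near-linear lower bounds for symmetric properties (Raskhodnikova et al., 2009; Valiant, 2011). In those arguments one designs both distributions. Here the null distribution is fixed, the cluster sizes are dictated by percolation, and a test may exploit the positions of the labels in the tree. Lemmas 2 and 3 deal with these constraints.

Our test with queries uses the heavy path decomposition of Sleator and Tarjan (1983) and a weighted chi-squared statistic with the exponent $2/3$ of Valiant and Valiant (2017). Sharpnack et al. (2013) used localized multiscale families on a tree, with little overlap at each scale, for testing under Gaussian noise. Lemma 5 is an overlap bound of this kind for sets with at most two boundary edges. On a path rooted at an end, our statistic involves only single-vertex clusters, an idea that to our knowledge is due to Ferreira Pinto and Harms (2024).

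## 2 Lower Bound Without Queries

**Theorem 1.** *For every $\eta\in(0,1)$ and integer $k\ge1$ there are constants $\epsilon,c_0,d_0>0$ such that the following holds for all large $n$. There is a tree with $n$ vertices and maximum degree at most $d_0$ on which every valid test without queries uses at least $c_0\,n^{1-1/(k+1)}$ samples.*

The tree consists of many copies of a gadget $\Gamma$ of constant size $W$. The gadget has a center $c$, to which we attach:

1. *Legs* numbered $0,\dots,4k+1$. Each is a path of $k+1$ vertices joined to $c$ at one end. The other end of leg $i$ is its *tip* $b_i$.
2. Finitely many *branches*. Each is a tree joined to $c$ by one edge. They are chosen in Lemma 3.

We call $o=b_0$ the *port* and root $\Gamma$ there. Given weights on $\Gamma$, a partition of $\Gamma$ into connected parts, and representatives $r(C)\in C$, the *report* is

$$x=\sum_C\omega(C)\,e_{r(C)}\in\mathbb R^\Gamma .$$

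We always require that the part containing $o$ be represented by $o$. A vector is *admissible* if it is such a report for the unit weights $\omega\equiv1$.

A polynomial $Q(x)$ is *invariant* if $Q(x)=Q(x')$ whenever $x$ and $x'$ are admissible vectors of the same partition. These are the statistics that the rule cannot influence under $H_0$. Let $P_a(x)=\sum_{v\ne o}x_v^a$, and let $\mathcal S_k$ be the span of the products $P_{a_1}\cdots P_{a_j}$ with $a_i\ge 1$ and $a_1+\dots+a_j\le k$, including the empty product. Every member of $\mathcal S_k$ is invariant. The legs force a converse.

**Lemma 2.** *For any choice of branches, every invariant polynomial of degree at most $k$ agrees with a member of $\mathcal S_k$ on all admissible vectors.*

We now describe the alternatives. A *twig* is a pair of vertices $(a,b)$ in a branch, where $b$ is a leaf and is the only child of $a$. A *shift* gives one twig the weights $(2,0)$ or $(0,2)$ and leaves all other weights equal to one. The *top rule* represents each cluster by its vertex nearest to $o$.

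After a shift, the report under the top rule is always admissible. To see this, modify the forest as follows. Retain the edge $ab$, and retain the edge above $a$ exactly when the vertex of weight two was connected to the parent of $a$. The parts of the new partition correspond to the old clusters of positive weight. Each part has size equal to the weight of that cluster and contains its representative.

**Lemma 3.** *There are branches and a probability distribution over shifts with the following property. Delete the edges of $\Gamma$ independently with probability $\eta$. Let $x^0$ be the report for unit weights under any rule, and let $x^1$ be the report for an independent random shift under the top rule. Then $\mathbb E\,G(x^0)=\mathbb E\,G(x^1)$ for all $G\in\mathcal S_k$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* We first match all moments of order at most $k$ within one gadget. Let $\mu(x)$ be the vector of all monomials in $x$ of degree at most $k$. Generate $x^0$ with uniformly random representatives, apart from the part containing the port, and put

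$$z=\mathbb E\,\mu(x^1)-\mathbb E\,\mu(x^0).$$

Let $\mathcal D$ be the span of the differences $\mu(x)-\mu(x')$, over admissible $x,x'$ of the same partition. Its orthogonal complement consists of the coefficient vectors of the invariant polynomials. Since $x^0$ and $x^1$ are admissible, Lemmas 2 and 3 show that $z$ is orthogonal to all of these. Hence $z\in\mathcal D$, and we can write

$$z=\sum_{\mathcal P,r}h(\mathcal P,r)\,\mu(x_{\mathcal P,r}),\qquad \sum_r h(\mathcal P,r)=0\ \text{ for every }\mathcal P .$$

Here $x_{\mathcal P,r}$ is the admissible vector of the partition $\mathcal P$ with representatives $r$.

Every pair $(\mathcal P,r)$ has positive probability in the experiment that generates $x^0$. For a small enough $\delta\in(0,1)$, adding $\delta h$ to these probabilities therefore gives another probability distribution. It has the same marginal on $\mathcal P$, so it is produced by a randomized rule. Consider two ways of running the gadget:

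- *Null.* Use unit weights and this randomized rule.
- *Alternative.* With probability $1-\delta$ generate $x^0$, and with probability $\delta$ generate $x^1$.

In both cases the total weight is $W$ and the moment vector is $\mathbb E\,\mu(x^0)+\delta z$.

Take $N=\lfloor n/W\rfloor$ copies of $\Gamma$. Join their ports and the $n-NW$ leftover vertices in a path, the *spine*, and give the leftover vertices weight one. Run all copies independently, either all in the null way or all in the alternative way. A cluster that meets the spine is represented by its first spine vertex. Any other cluster lies in one copy and keeps its representative there.

Each shifted copy adds $1/n$ to $d_{TV}(p,u)$. Thus, in the alternative scenario, $d_{TV}(p,u)\ge\epsilon:=\delta/(4W)$ with probability $1-o(1)$. The random choices of representatives can be made in advance for every possible $F$, so each scenario is a mixture of pairs of a distribution and a rule. A valid test must therefore accept with probability at least $2/3$ in the first scenario and at most $1/3+o(1)$ in the second.

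Now reveal to the test the state of the spine edges and, for each sample, the representative of its part within its own copy. For a sample at a leftover vertex, reveal that vertex. This information determines the labels.

The spine edges and the assignment of samples to copies and leftover vertices have the same law in both scenarios, and they are independent of the reports. If a copy receives $j\le k$ samples, their representatives are $v_1,\dots,v_j$ with probability $\mathbb E[x_{v_1}\cdots x_{v_j}]/W^j$, which is also the same in both scenarios. The total variation distance between the scenarios is thus at most the probability that some copy receives more than $k$ samples. That probability is at most

$$N\,(mW/n)^{k+1}\le m^{k+1}/N^k .$$

It is below $1/10$ when $m<c_0n^{k/(k+1)}$ with $c_0$ small, so no such test is valid. ∎

**Remark.** The behavior of a test that uses only the pattern of equalities among the labels does not depend on the rule. For such tests, which include collision tests, Theorem 1 holds even when the rule is known.

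## 3 A Sublinear Test Without Queries

The exponent in Theorem 1 approaches one, but a linear number of samples is not needed. We use the following result of Valiant and Valiant (2011). For each fixed $\delta>0$, given $O(n/\log n)$ samples from any distribution $q$ on $n$ points, one can estimate $d_{TV}(q,u)$ to within $\delta$ with probability at least $9/10$.

**Theorem 4.** *For fixed $\eta,\epsilon\in(0,1)$ and all large $n$, every tree on $n$ vertices has a valid test without queries that uses $O(n/\log n)$ samples. The constant depends only on $\eta$ and $\epsilon$.*

*Proof.* Let $q$ be the distribution of the label of a sample given $F$, and let $\kappa$ be the number of clusters. For every rule,

$$n\,(1-d_{TV}(q,u))=\sum_C\min\{1,\omega(C)\}\le\kappa-J,\qquad J=\sum_{v\text{ isolated in }F}(1-\omega_v)_+ .$$

Under $H_0$ the left side equals $\kappa$.

Under $H_1$ we have $\sum_v(1-\omega_v)_+\ge\epsilon n$, and each term is at most one. At most $\epsilon n/2$ vertices have degree above $4/\epsilon$. Hence $\mathbb EJ\ge4\delta n$, where $\delta=\epsilon\eta^{4/\epsilon}/8$.

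We also have $\mathbb E\kappa=1+\eta(n-1)$. Changing one edge changes each of $\kappa$ and $J$ by at most two, so both have variance $O(n)$ by the Efron–Stein inequality. With probability $1-o(1)$, therefore, $1-d_{TV}(q,u)$ is $\eta+o(1)$ under $H_0$ and at most $\eta-4\delta+o(1)$ under $H_1$. Estimate it to within $\delta$ and reject if the estimate is below $\eta-2\delta$. ∎

## 4 Heavy Path Test

In a tree, an edge is retained exactly when its endpoints have the same label, so queries reveal the clusters. The remaining difficulty is that deviations from uniformity can cancel inside a cluster. Single-vertex clusters have no cancellation, but a vertex of degree $d$ is isolated only with probability $\eta^d$. We work with sets that can be detached by deleting just two edges.

### 4.1 Light Sets

Root $T$ anywhere, and let $T_v$ be the subtree at $v$. The *heavy child* of a non-leaf is a child with the largest subtree, with ties broken arbitrarily. The edges to heavy children partition $V$ into *heavy paths*.

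The *light set* $L_v$ is $T_v$ with the subtree of its heavy child removed. For a leaf, $L_v=\{v\}$. Write $\ell_v=|L_v|$. Any two light sets are nested or disjoint. The only edges leaving $L_v$ join $v$ to its parent and to its heavy child.

Call $v$ *small* if $\ell_v<S:=8/\epsilon$. Let $K_v$ be the set of vertices of $L_v$ connected to $v$ in $F$, and define

$$U_v=\omega(K_v)-|K_v|,\qquad f(t)=\min\{1,|t|\}.$$

Under $H_0$ every $U_v$ is zero. The next two lemmas, proved in Appendix B, show that few light sets are large and that the small ones retain the signal.

**Lemma 5.** *For every $s\ge1$, at most $4n/s$ vertices have $\ell_v\ge s$. Moreover, $\sum_v\ell_v^{2/3}\le16n$.*

**Lemma 6.** *If $d_{TV}(p,u)\ge\epsilon$, then $\sum_{v\text{ small}}f(U_v)\ge\epsilon n/4$ for every $F$.*

### 4.2 The Test

Let $I_v=1$ if the edges from $v$ to its parent and to its heavy child are both deleted, and let $I_v=0$ otherwise. When one of these edges does not exist, the test simulates it with an independent coin, tossed once. Then $\mathbb P(I_v=1)=\eta^2$, and $I_v$ is independent of $K_v$. The sets $K_v$ with $I_v=1$ are distinct clusters.

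The test is as follows, with $\lambda=m/n$.

1. Draw a $\mathrm{Poisson}(m)$ number of samples. When $I_v=1$, let $N_v$ be the number that fall in $K_v$.
2. Use queries to evaluate
$$\Phi=\sum_{v\text{ small}}I_v\,\ell_v^{-2/3}\Big[(N_v-\lambda|K_v|)^2-N_v\Big]$$
to within $\tau/8$, where $\tau=m^2\eta^2\epsilon^2/(25600\,n)$.
3. Reject $H_0$ if the result exceeds $\tau/2$.

**Theorem 7.** *There is a universal constant $C_0$ such that, if $\eta\epsilon\sqrt n\ge80$, the test with*

$$m=C_0\,\frac{\sqrt n}{\eta\,\epsilon^2}$$

*is valid on every tree with $n$ vertices. It can be run with at most $2m$ samples and $O(m/\epsilon+\eta^{-2}\epsilon^{-7})$ queries.*

The proof is in Appendix B. For fixed $\eta$ and $\epsilon$ the test makes $O(\sqrt n)$ queries, compared with the earlier bound of $O(n\log n)$ on the path.

## 5 The Path

We now show that, when queries are allowed, no tree is harder than the path by more than a constant factor.

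**Theorem 8.** *Let $n\ge2$, $\epsilon\le1/4$ and $\eta^2n\ge1$. On the path with $n$ vertices, every valid test uses $\Omega(\sqrt n/(\eta\epsilon^2))$ samples, however many queries it makes.*

The proof, in Appendix C, applies the paired perturbation of Paninski (2008) conditionally on $F$. Together with Theorem 7 it gives the minimax rate.

**Corollary 9.** *If $\epsilon\le1/4$ and $\eta\epsilon\sqrt n\ge80$, the worst-case sample complexity of uniformity testing with queries, over trees with $n$ vertices, is $\Theta(\sqrt n/(\eta\epsilon^2))$.*

## 6 Discussion

On paths, both the tests with queries and those without use about $\sqrt n$ samples at constant $\eta$ and $\epsilon$. On trees the two models separate. With queries the exponent of $n$ is $1/2$. Without them, the smallest exponent valid for all constant $\epsilon$ is $1$, at every resolution in $(0,1)$.

Two finer questions remain. The distance $\epsilon$ in Theorem 1 depends on $k$, and we have not determined whether a single fixed $\epsilon$ can force $n^{1-o(1)}$ samples. The lower bound also uses the model's assumption that representatives are arbitrary. A known rule, such as always reporting the most general class in a cluster, might allow tests with fewer samples that use the positions of the labels.

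## References

R. Ferreira Pinto Jr. and N. Harms. Distribution testing under the parity trace. arXiv:2304.01374, 2023.

R. Ferreira Pinto Jr. and N. Harms. Distribution testing with a confused collector. *ITCS*, 2024. arXiv:2311.14247.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

J. Sharpnack, A. Krishnamurthy, and A. Singh. Detecting activations over graphs using spanning tree wavelet bases. *AISTATS*, 2013.

D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

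P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

## A Proofs for Section 2

### A.1 Proof of Lemma 2

Fix an invariant polynomial $Q$ of degree at most $k$. We first extend its invariance to certain vectors that are not admissible.

**Claim.** *Let $D\subseteq\Gamma$ be connected and contain $c$. Partition $\Gamma\setminus D$ into connected parts with representatives, and put $x^{\rm out}=\sum_C|C|e_{r(C)}$ over these parts. Let $I$ be a set of legs contained in $D$, with $0\in I$ if $o\in D$. Let $s,t\in D$ lie outside the legs in $I$. Then for all real $(y_i)_{i\in I}$, with $y=|D|-\sum_{i\in I}y_i$,*

$$Q\Big(x^{\rm out}+\sum_{i\in I}y_ie_{b_i}+ye_s\Big)=Q\Big(x^{\rm out}+\sum_{i\in I}y_ie_{b_i}+ye_t\Big).$$

*Proof.* Suppose each $y_i$ lies in $\{1,\dots,k+1\}$. Make the last $y_i$ vertices of leg $i$ a part, represented by $b_i$. What remains of $D$ is connected, has size $y$, contains $s$ and $t$, and does not contain $o$. The two vectors are then admissible for the same partition, so the identity holds. The difference of the two sides is a polynomial of degree at most $k$ in $(y_i)$ that vanishes on $\{1,\dots,k+1\}^I$. Hence it is zero. ∎

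*Step 1: vectors supported on the tips.* Define

$$g(y_1,\dots,y_{4k+1})=Q\Big(\big(W-\textstyle\sum_iy_i\big)e_o+\sum_iy_ie_{b_i}\Big).$$

Apply the claim with $D=\Gamma$, $s=b_i$, $t=b_j$, and $I$ consisting of all the other legs. It shows that exchanging $y_i$ and $y_j$ preserves $g$ when one of them is zero. If a third coordinate is zero, three such exchanges give the same conclusion.

The change in $g$ under a transposition thus vanishes on every coordinate hyperplane, so it is divisible by $\prod_iy_i$. Its degree is at most $k$, so it is zero. Hence $g$ is symmetric, and it is a linear combination of products of power sums of total degree at most $k$. Let $G\in\mathcal S_k$ be the same combination of the $P_a$.

*Step 2: at most $2k+1$ parts.* Let $x$ be admissible with parts $C_1,\dots,C_J$, where $J\le2k+1$. Order the parts so that $c\in C_1$ and each $D_j=C_1\cup\dots\cup C_j$ is connected. At most $2k$ edges join different parts, so at least $2k+1$ of the legs $1,\dots,4k+1$ lie in $C_1$.

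Process $j=1,\dots,J$ in order. If $o\in C_j$, do nothing, since its mass is already at the tip $b_0$. Otherwise, move the mass $|C_j|$ from $r(C_j)$ to an unused tip of one of those legs.

This move preserves $Q$ by the claim. Take $D=D_j$, and let $I$ consist of the legs whose tips hold the masses of $C_1,\dots,C_{j-1}$. These legs lie in $D_{j-1}$, so they avoid $r(C_j)$, and they include leg $0$ if $o\in D_j$. The move also preserves $G$. At the end the vector is supported on the tips, where $Q=G$. Thus $Q(x)=G(x)$.

*Step 3: any number of parts.* We use induction on the number of parts. Suppose $x$ has at least $2k+2$ parts. They form a tree rooted at the part containing $o$. Among the other parts, choose $C_1,\dots,C_{k+1}$ whose depths have the same parity. None of them is the parent of another.

Let $C_i'$ be the parent of $C_i$. For $A\subseteq\{1,\dots,k+1\}$, merging $C_i$ into $C_i'$ for all $i\in A$ gives the admissible vector

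$$x^A=x+\sum_{i\in A}|C_i|\,\big(e_{r(C_i')}-e_{r(C_i)}\big).$$

A difference of order $k+1$ annihilates any polynomial of degree at most $k$, so

$$\sum_A(-1)^{|A|}(Q-G)(x^A)=0 .$$

Every term with $A\ne\emptyset$ vanishes by induction. Hence $Q(x)=G(x)$. ∎

### A.2 Proof of Lemma 3

*Step 1: reduction to a convex hull.* For a weighted branch with randomly deleted edges, let $Y_1$ be the weight in the branch that remains connected to $c$. For $2\le a\le k$, let $Y_a=\sum_C\omega(C)^a$, summed over the clusters in the branch that are disconnected from $c$.

Give the variable $s_a$ *grade* $a$. We work in the ring of real polynomials in $s_1,\dots,s_k$ modulo the monomials of total grade above $k$. Let $\mathfrak m$ be the ideal of elements with zero constant term. Since $\mathfrak m^{k+1}=0$, the exponential on $\mathfrak m$, and the logarithm and inverse on $1+\mathfrak m$, are finite sums. The element

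$$Z=\mathbb E\exp\Big(\sum_{a}s_aY_a\Big)$$

records the joint moments of $Y$ of grade at most $k$.

For a branch with a shift, let $Z$ and $Z'$ be this element before and after the shift, and put $\Delta=Z'/Z-1\in\mathfrak m$. We will show that

$$\sum_{i=1}^R\gamma_i\Delta_i=0\tag{1}$$

for some finite list of branches with shifts and some probability vector $\gamma$.

This suffices. Attach these $R$ branches to $c$, and apply the $i$th shift with probability $\gamma_i$. Let $\bar Y$ be the sum of the vectors $Y$ over the branches. The branches have disjoint edge sets, so the element recording the moments of $\bar Y$ after the random shift is

$$\Big(\prod_jZ_j\Big)\sum_i\gamma_i(1+\Delta_i)=\prod_jZ_j .$$

Thus the moments of $\bar Y$ of grade at most $k$ are unchanged.

Now condition on the edges outside the branches. If $o$ is connected to $c$, then $P_1=\text{const}-\bar Y_1$ and $P_a=\bar Y_a+\text{const}$ for $a\ge2$. Otherwise $P_1$ is constant and $P_a=\bar Y_a+(\bar Y_1+\text{const})^a+\text{const}$. In both cases each $G\in\mathcal S_k$ is a polynomial in $\bar Y$ of grade at most $k$, and the lemma follows.

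Suppose, then, that (1) is impossible. By separation in the finite-dimensional space $\mathfrak m$, there is a nonzero linear functional $\psi$ with $\psi(\Delta)\ge0$ for every branch and every shift. Let $j$ be the largest grade on which $\psi$ is nonzero. Let $\psi_j\ne0$ be the functional that applies $\psi$ to the component of grade $j$.

*Step 2: branches with large hubs.* Fix positive integers $d,d',w_1,\dots,w_k$ and an index $i\le k$, and let $D$ be a large integer. Build a branch as follows.

- Join $c$ to a vertex $h$ by a path of $d$ edges.
- Join $h$ to hubs $h_1,\dots,h_k$ by separate paths of $d'$ edges.
- Attach $Dw_l$ leaves to each $h_l$, and attach one twig to $h_i$.

Let $\xi_0,\xi_1,\dots,\xi_k$ indicate that the respective paths are intact. These variables are independent. The mean of $\xi_0$ is $\beta=\theta^d$, and the others have mean $\alpha=\theta^{d'}$. For $t\in\mathbb R^k$, put

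$$M=\sum_lt_l\xi_l,\qquad y_1=\xi_0M,\qquad y_a=(1-\xi_0)M^a+\sum_l(1-\xi_l)t_l^a\quad(a\ge2).$$

Define $Z_\infty=\mathbb E\exp(\sum_as_ay_a)$. Its coefficients are polynomials in $(t,\alpha,\beta)$.

Let $D\to\infty$ and set $t=\theta w$. The number of leaves retained at $h_l$, divided by $D$, tends to $t_l$ in probability. There are $O(D)$ clusters without a hub, and each has weight $O(1)$. Hence $D^{-a}Y_a$ is bounded and tends to $y_a$ in probability.

Write $+$ for the shift $(2,0)$ and $-$ for the shift $(0,2)$. Let $\mathcal E$ be the event that the edge above the twig is retained and the edge inside it is deleted. It has probability $\theta\eta$ and is independent of the $\xi_l$.

The shift $\pm$ changes the weight of the cluster of $h_i$ by $\pm\mathbf 1_{\mathcal E}$. Its only other effect is on clusters inside the twig, which contribute $O(1)$ to $Y_a$ for $a\ge2$ and nothing to $Y_1$. Therefore $D^{1-a}(Y_a^\pm-Y_a)$ is bounded and tends in probability to $\pm\mathbf 1_{\mathcal E}\,\partial y_a/\partial t_i$.

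Let $\rho_D$ be the ring automorphism $s_a\mapsto D^{-a}s_a$. Bounded convergence gives

$$\rho_DZ\to Z_\infty,\qquad D\,\rho_D(Z^\pm-Z)\to\pm\theta\eta\,\partial_{t_i}Z_\infty .$$

Consequently $D\rho_D\Delta^\pm\to\pm\theta\eta\,\partial_{t_i}\log Z_\infty$. In particular, the component of $\Delta^\pm$ of grade $a$ is $O(D^{a-1})$, and

$$D^{1-j}\,\psi(\Delta^\pm)\to\pm\theta\eta\;\psi_j\big(\partial_{t_i}\log Z_\infty\big).$$

The left side is nonnegative for both signs, so the limit is zero.

This holds for every $i$, and for $(t,\alpha,\beta)$ in a product of infinite sets. The limit is a polynomial in these parameters, so it vanishes identically. Since $\log Z_\infty=0$ at $t=0$, we obtain

$$\psi_j(\log Z_\infty)=0\quad\text{for all }t,\alpha,\beta.\tag{2}$$

*Step 3: identity (2) forces $\psi_j=0$.* Conditioning on $\xi_0$, write $Z_\infty=(1-\beta)Z^{(0)}+\beta Z^{(1)}$. Let $v=Z^{(1)}/Z^{(0)}-1$. Then

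$$\log Z_\infty=\log Z^{(0)}+\sum_{r\ge1}\frac{(-1)^{r-1}}{r}\beta^rv^r .$$

Comparing powers of $\beta$ in (2) gives $\psi_j(v^r)=0$ for all $r\ge1$. Modulo $\mathfrak m^2$,

$$v\equiv v_1:=s_1\,\mathbb EM-\sum_{a=2}^ks_a\,\mathbb EM^a .$$

Let $r\ge1$ be the largest integer such that $\psi_j$ does not vanish on $\mathfrak m^r$. Since $v^r-v_1^r\in\mathfrak m^{r+1}$, we have $\psi_j(v_1^r)=0$.

The $a$th cumulant of $M$ is $\kappa_a(\alpha)\sum_lt_l^a$, where $\kappa_a(\alpha)=\alpha+O(\alpha^2)$ is the $a$th cumulant of a Bernoulli variable. Fix $\alpha>0$ small enough that $\kappa_1,\dots,\kappa_k$ are nonzero. The first $k$ power sums of $t$ have a nonzero Jacobian wherever the $t_l$ are distinct. Moments and cumulants determine each other polynomially. So, as $t$ varies, $(\mathbb EM,\dots,\mathbb EM^k)$ covers an open subset of $\mathbb R^k$.

It follows that $\psi_j\big((\sum_az_as_a)^r\big)=0$ for all $z\in\mathbb R^k$. Comparing coefficients, $\psi_j$ vanishes on every monomial with exactly $r$ factors. It also vanishes on $\mathfrak m^{r+1}$, and hence on $\mathfrak m^r$. This contradicts the choice of $r$ and proves (1). ∎

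## B Proofs for Section 4

### B.1 Proof of Lemma 5

Suppose $L_{v_1}\subsetneq L_{v_2}\subsetneq L_{v_3}$. Then $L_{v_1}$ lies in the subtree of a child of $v_2$ other than the heavy child, so $|T_{v_2}|>2\ell_{v_1}$. Also $T_{v_2}\subseteq L_{v_3}$. Hence $\ell_{v_3}>2\ell_{v_1}$.

Each vertex therefore lies in at most two light sets with size in $[s,2s)$, and there are at most $2n/s$ such sets. Summing over $s,2s,4s,\dots$ gives the first claim. For the second,

$$\sum_v\ell_v^{2/3}\le\sum_{i\ge0}\frac{2n}{2^i}\,2^{2(i+1)/3}\le16n .\qquad∎$$

### B.2 Proof of Lemma 6

For $w$ outside the heavy path of the root, let $\pi(w)$ be the parent of the top vertex of the heavy path containing $w$. The sets $L_w$ with $\pi(w)=v$ partition $L_v\setminus\{v\}$. For each such $w$, the set $K_v\cap L_w$ is either $K_w$ or empty.

So $\omega_v-1$ equals $U_v$ minus the sum of some of these $U_w$. Since $f$ is subadditive,

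$$f(\omega_v-1)\le f(U_v)+\sum_{w:\,\pi(w)=v}f(U_w).$$

If $v$ is small, then so is each $w$ in this sum. Summing over small $v$ gives

$$\sum_{v\text{ small}}(1-\omega_v)_+\le2\sum_{v\text{ small}}f(U_v).$$

The deficits $(1-\omega_v)_+$ total at least $\epsilon n$, and each is at most one. By Lemma 5, at most $\epsilon n/2$ vertices are not small. The left side is therefore at least $\epsilon n/2$. ∎

### B.3 Proof of Theorem 7

All sums below are over small vertices.

*Randomness of the forest.* Let $\Lambda=\sum I_v\ell_v^{2/3}$. By Lemma 5 and Markov's inequality, with probability at least $0.96$,

$$\Lambda\le400\,\eta^2n.\tag{3}$$

Under $H_1$, let $X=\sum I_vf(U_v)$. Lemma 6 and the independence of $I_v$ and $U_v$ give $\mathbb EX\ge\eta^2\epsilon n/4$.

Two terms of $X$ depend on a common edge only if their light sets are nested or one vertex is the heavy child of the other. A small light set $L_v$ contains $\ell_v$ light sets and is strictly contained in fewer than $S-\ell_v$ small ones. So each term is correlated with at most $S+2\le2S$ terms.

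The terms lie in $[0,1]$, and hence $\operatorname{Var}X\le2S\,\mathbb EX$. By Chebyshev's inequality,

$$X\ge\eta^2\epsilon n/8\tag{4}$$

except with probability $8S/\mathbb EX\le256/(\eta^2\epsilon^2n)\le0.04$.

*Randomness of the samples.* Condition on a forest and coins that satisfy (3), and also (4) under $H_1$. Put

$$a_v=I_v\ell_v^{-2/3}\le1,\qquad\nu_v=\lambda|K_v|,\qquad\delta_v=\lambda U_v .$$

The counts $N_v$ with $I_v=1$ are independent Poisson variables with means $\mu_v=\nu_v+\delta_v$. The variable $(N_v-\nu_v)^2-N_v$ has mean $\delta_v^2$ and variance $2\mu_v^2+4\mu_v\delta_v^2$.

Thus $\Phi$ has mean $A=\sum a_v\delta_v^2$. Under $H_0$, $A=0$. Under $H_1$, the Cauchy–Schwarz inequality with (3) and (4) gives

$$A\ge\lambda^2X^2/\Lambda\ge\tau .$$

Let $B=\sum a_v^2\nu_v^2$, so that $B\le\lambda^2\Lambda\le400\,m^2\eta^2/n$. Since $a_v\nu_v\le\sqrt B$ and $a_v|\delta_v|\le\sqrt A$,

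$$\operatorname{Var}\Phi\le4\sum a_v^2\big(\nu_v^2+\delta_v^2+\nu_v\delta_v^2+|\delta_v|^3\big)\le4\big(B+A+A\sqrt B+A^{3/2}\big).$$

For our choice of $m$, we have $\tau=C_0^2/(25600\,\epsilon^2)$ and $\sqrt B\le20C_0/\epsilon^2$. If $C_0$ is a large enough universal constant, Chebyshev's inequality gives

$$|\Phi-A|\le\max\{A,\tau\}/4$$

with probability at least $0.95$. On this event, an estimate of $\Phi$ to within $\tau/8$ is at most $3\tau/8$ under $H_0$ and at least $5\tau/8$ under $H_1$.

*Queries.* Write

$$\Phi=\sum a_v\big[N_v(N_v-1)-2\nu_vN_v\big]+\lambda^2R,\qquad R=\sum a_v|K_v|^2 .$$

The first sum involves only clusters that received a sample. For each observed label, take the largest small light set containing it, if there is one. Query its vertices and its at most two outside neighbors. This uses at most $S+2$ queries and determines $I_v$ and $K_v$ for every small $v$ whose light set contains the label. The first sum can then be computed exactly.

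To estimate $R$, draw $t$ uniform vertices and evaluate their terms with at most $S+2$ queries each. A vertex that is not small contributes zero. Multiply the average by $n$. This estimate is unbiased, and by (3) its variance is at most

$$\frac nt\sum I_v\ell_v^{8/3}\le\frac{nS^2\Lambda}{t}\le\frac{400\,\eta^2n^2S^2}{t}.$$

The required accuracy is $\tau/(8\lambda^2)=\Theta(\eta^2\epsilon^2n)$. It is reached with probability at least $0.95$ for some $t=O(\eta^{-2}\epsilon^{-6})$.

Finally, answer arbitrarily if the Poisson sample size exceeds $2m$, which has probability at most $0.05$. The total probability of error is at most $0.23$, and the number of queries is $O((m+t)S)$. ∎

## C Proof for Section 5

### C.1 Proof of Theorem 8

Represent each cluster by its leftmost vertex and reveal $F$ to the test, so that queries give no further information. For independent uniform signs $\sigma_i$, $i\le\lfloor n/2\rfloor$, set

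$$\omega_{2i-1}=1+4\epsilon\sigma_i,\qquad\omega_{2i}=1-4\epsilon\sigma_i .$$

An unpaired vertex has weight one. Every such distribution satisfies $H_1$.

A test with $m\ge1$ samples can be simulated from $\mathrm{Poisson}(10m)$ samples with failure probability below $0.01$. Put $\lambda=10m/n$. Given $F$ and $\sigma$, the cluster counts are then independent Poisson variables with means $\lambda\omega(C)$.

A cluster is an interval, so it splits at most two pairs. Hence

$$\omega(C)-|C|=4\epsilon\langle b_C,\sigma\rangle,$$

where $b_C$ has at most two nonzero entries, each equal to $\pm1$. The vectors of adjacent clusters share at most one coordinate, and those of other distinct clusters share none.

Given $F$, the chi-squared divergence of the mixture from the null satisfies

$$1+\chi^2=\mathbb E\exp(\sigma^\top M\sigma'),\qquad M=16\lambda\epsilon^2\sum_C\frac{b_Cb_C^\top}{|C|},$$

where $\sigma'$ is an independent copy of $\sigma$. The overlap pattern of the $b_C$ bounds the Frobenius norm:

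$$\|M\|_{\rm Fr}^2\le6\,(16\lambda\epsilon^2)^2\sum_C|C|^{-2}.$$

At most two clusters contain an end of the path. Any other interval is a cluster with probability at most $\eta^2$. Therefore

$$\mathbb E\sum_C|C|^{-2}\le2+\eta^2n\,\pi^2/6\le4\eta^2n .$$

By Markov's inequality, $\|M\|_{\rm Fr}^2=O(m^2\epsilon^4\eta^2/n)$ with probability at least $0.95$.

Since $\cosh t\le e^{t^2/2}$, replacing $\sigma'$ and then $\sigma$ by standard Gaussian vectors can only increase the expectation above. When $\|M\|_{\rm Fr}^2\le1/2$, this gives

$$1+\chi^2\le\det(I-M^2)^{-1/2}\le\exp\big(\|M\|_{\rm Fr}^2\big).$$

Suppose $m\le c_1\sqrt n/(\eta\epsilon^2)$ for a small enough universal constant $c_1$. Then, with probability at least $0.95$ over $F$, the conditional total variation distance between the mixture and the null is at most $0.1$. The unconditional distance is at most $0.15$. A valid test would separate the two by at least $1/3-0.02$, which is a contradiction. ∎
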